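# Minimax Rates for Semi-supervised Matrix Completion: A Phase Transition at Condition Number √2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of an $m\times n$ matrix of rank $r$ whose subspaces are shared with an unknown sampling distribution of rank $d$, from $M$ unlabeled and $N$ labeled samples. We impose no incoherence, no uniformity of the marginals and no bound on the sampling probabilities. For bounded latent factors, and $d$ at least logarithmic in $M/(m+n)$, we show that the minimax squared error in the label-scarce regime is
$$\widetilde\Theta\left(\frac{dr}{N}+\Big(\frac{m+n}{M}\Big)^{\alpha(\kappa)}\right),$$
where $\kappa$ is the condition number of the normalized sampling distribution. We determine the exponent exactly. It equals $1$ if and only if $\kappa\le\sqrt2$, equals $2/3$ at $\kappa=3$, and decreases to $1/2$ as $\kappa\to\infty$. A reweighted spectral method attains this rate without knowing $\kappa$. The proof rests on a sharp, dimension-free theorem on the inversion of conditional expectation operators in $L^s$. For Lipschitz losses, we obtain the rate $\widetilde O(\sqrt{dr/N}+\kappa\sqrt{(m+n)r/M})$ in the same generality.

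## 1 Introduction

*Matrix completion* is the problem of predicting the entries of an unknown matrix $G\in\mathbb R^{m\times n}$ from a few observed ones. When $G$ has rank $r$, about $(m+n)r$ labeled entries are needed. *Inductive matrix completion* lowers this to about $dr$, provided that $d$-dimensional row and column features spanning the subspaces of $G$ are given.

Ledent, Soo and Hieu (2025) proposed to learn these features from the *locations* of the samples. In a recommender system, clicks are plentiful and ratings are scarce. They model this by a sampling distribution $P$ of rank $d$ which shares its subspaces with $G$, and prove a generalization bound of order $\widetilde O(\sqrt{(m+n)r/M}+\sqrt{dr/N})$. Besides a bounded condition number, they require incoherence, nearly uniform marginals and a bound on $\max_{i,j}P_{ij}$. They leave open whether the last two conditions can be removed and whether fast rates are possible.

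These questions amount to asking how much an unlabeled sample is worth. The natural guess is that the squared error behaves like $dr/N+(m+n)/M$, with the condition number entering as a multiplicative constant. We show that this guess is right up to condition number $\sqrt2$ and wrong beyond it. We make the following contributions.

- We determine the minimax rate under arbitrary marginals, including its exact exponent $\alpha(\kappa)$ (Theorem 1). The labeled and unlabeled errors combine additively. For bounded $r$, $K$ clicks per user are worth $K^{\alpha(\kappa)}$ ratings per user in the worst case.
- We give a two-stage spectral method which attains the rate and adapts to the sampling distribution (Theorem 2).
- We find the exact range of $s$ for which a conditional expectation operator of condition number $\kappa$ can be inverted in $L^s$ with a constant independent of its size and rank (Theorem 3). This is the source of the exponent.
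- For Lipschitz losses, we recover the rate of Ledent, Soo and Hieu without their three additional conditions (Theorem 4).

## 2 Related Works

**Matrix completion in the i.i.d. setting.** Bounds under general sampling distributions appear in Srebro, Alon and Jaakkola (2004) and Foygel et al. (2011). They require at least linearly many labels. With given features, the number of labels depends on $d$ instead (Xu, Jin and Zhou 2013; Ledent et al. 2021). Yang and Ma (2026) prove sharp noisy rates under uniform sampling and incoherence, and allow inexact features. There the error in the features is a parameter of the problem, whereas we determine how small unlabeled data can make its effect. Our setting and the two-stage form of our method come from Ledent, Soo and Hieu (2025).

**Low-rank distributions.** Jain and Orlitsky (2020), Chhor, Klopp and Tsybakov (2024) and Tang et al. (2026) estimate a low-rank distribution itself. Regularizing by row and column sums before an SVD is standard there and in spectral clustering (Chaudhuri, Chung and Tsiatas 2012). Our weights also depend on *which* columns a row interacts with.

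**Condition numbers beyond $L^2$.** Kleinberg and Sandler (2008) and Arora et al. (2016) estimate a user's latent vector by averaging a generalized inverse over her clicks. They assume bounds on $\ell_1$-type condition numbers. Theorem 3 identifies exactly which $L^s$ bounds follow from spectral conditioning alone.

That invertibility on $L^2$ extends to nearby exponents is classical (Meyers 1963; Shneiberg 1974). Our contribution is the sharp range for Markov operators, allowing a kernel. Conde-Alonso, Parcet and Ricard (2017) use Mazur maps to transfer the spectral gap at the *top* of the spectrum, where every finite $s>1$ is allowed. Reduction to two-point laws is a standard device for moment inequalities (Móri 2009). Our lower bound uses alternating geometric vectors similar to the tree vectors of Guruswami, Manohar and Mosheiff (2022).

## 3 Main Results

### 3.1 Learning Setting and Assumptions

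Let $P$ be a probability mass function on $[m]\times[n]$ with positive marginals $p$ and $q$. The learner observes $M$ unlabeled entries $(i,j)\sim P$ and $N$ labeled entries $((i,j),\widetilde G)$ with $(i,j)\sim P$, all independent. We take $m,n,M\ge2$ and write
$$\nu=m+n,\qquad L=\log(\nu M),\qquad \tau=C_0L/M,$$
where $C_0$ is a large absolute constant. The norm $\|\cdot\|_s$ is that of $L^s(p)$, $L^s(q)$ or $L^s(P)$, according to the domain of the function. Consider the conditional expectation operator and its adjoint,
$$(Th)(i)=\sum_j\frac{P_{ij}}{p_i}h(j),\qquad (T^*g)(j)=\sum_i\frac{P_{ij}}{q_j}g(i).$$
The singular values of $T:L^2(q)\to L^2(p)$ are those of the matrix $(P_{ij}/\sqrt{p_iq_j})$. The largest is $1$.

**Assumption 1 (Shared Low-rank Subspaces).** We have $\operatorname{rank}P\le d$ and $G_{ij}=\langle u_i,v_j\rangle\in[-1,1]$, where $u_i,v_j\in\mathbb R^r$ and $|u_i|^2,|v_j|^2\le R$. Each coordinate of $i\mapsto u_i$ lies in $\operatorname{ran}T$, and each coordinate of $j\mapsto v_j$ lies in $\operatorname{ran}T^*$.

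Throughout, $r\le d\le\min(m,n)$ and $1\le R\le\sqrt r$. The norm bound is automatic for $R=\sqrt r$, by John's theorem (Linial et al. 2007).

**Assumption 2 (Condition Number).** Every nonzero singular value of $T$ is at least $1/\kappa$.

**Assumption 3 (Labels).** We have $|\widetilde G|\le1$ and $\mathbb E[\widetilde G\mid i,j]=G_{ij}$.

Assumption 1 says that a user's ratings depend linearly on her *distribution* of clicks. Ledent, Soo and Hieu use the subspaces and condition number of the unnormalized matrix $P$. The two formulations coincide for uniform marginals. For general marginals they differ: in the unnormalized one, a user with the same click distribution and twice the activity must have twice the ratings. Ours allows any activity levels. For example, it covers block-constant ratings under every degree-corrected block model with an invertible block matrix. Remark 1 in the Appendix treats the unnormalized formulation.

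**The exponent.** For $s\ge2$, define
$$F(t,s)=\frac{t-t^{s/2}}{\sqrt{(1+t)(t+t^s)}},\qquad \theta_s=\max_{0<t\le1}F(t,s).$$
By Lemma 1, $\theta_s$ increases continuously and strictly from $0$ to $1/\sqrt2$. For $\kappa>\sqrt2$, let $s_\kappa$ solve $\theta_{s_\kappa}=1/\kappa$. Set
$$\alpha(\kappa)=\begin{cases}1&\text{if }\kappa\le\sqrt2,\\ s_\kappa/(s_\kappa+2)&\text{if }\kappa>\sqrt2.\end{cases}$$
For instance, with $w=t+1/t$ we have $F(t,4)^2=\frac{w-2}{(w+2)(w-1)}$. Its maximum is $1/9$, attained at $w=4$, so $s_3=4$.

| $\kappa$ | $\le\sqrt2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| $\alpha(\kappa)$ | $1$ | $\approx0.795$ | $2/3$ | $\to1/2$ |

### 3.2 Model

Let $\hat P$ be the empirical distribution of the unlabeled samples, with marginals $\hat p,\hat q$. If $\nu\tau>1$, we output the zero matrix. Otherwise we proceed in two steps.

**Step 1 (features).** Given $\nu\tau\le\delta\le\epsilon\le1$, define the weights
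$$\hat w_i=\frac1\nu\Big(1+\sum_j\frac{\hat P_{ij}}{\hat q_j+\tau}\Big),\qquad \hat a_i=\hat p_i+\epsilon\hat w_i,\qquad \hat c_i=\hat p_i+\delta\hat w_i,$$
$$\hat b_j=\sum_i\frac{\hat P_{ij}}{\nu\hat p_i+\epsilon}+\min\Big\{\frac1\nu,\frac{\hat q_j+\tau}{\epsilon}\Big\}.$$
Write $D_x$ for the diagonal matrix with diagonal $x$. Let $U$ contain the top $d$ left singular vectors of $D_{\hat a}^{-1/2}\hat PD_{\hat b}^{-1/2}$. The row features are
$$X=D_{\hat c}^{-1}D_{\hat a}^{1/2}U.$$
The column features $Y$ are obtained in the same way from $\hat P^\top$.

**Step 2 (square loss).** We fit a core matrix with the Huber loss, given by $\phi(x)=x^2$ for $|x|\le2$ and $\phi(x)=4|x|-4$ otherwise.

> **Algorithm 1.**
> 1. For each $\epsilon\in\{1,\frac12,\frac14,\dots\}\cap[\nu\tau,1]$, compute $X_\epsilon,Y_\epsilon$ by Step 1 with $\delta=\epsilon$.
> 2. Minimize the average of $\phi(Z_{ij}-\widetilde G)$ over the labeled samples, to within $1/N$. The minimum is over all these $\epsilon$ and all $Z=X_\epsilon WY_\epsilon^\top$ with $\operatorname{rank}W\le r$.
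> 3. Return the minimizer with its entries clipped to $[-1,1]$.

For $r<d$, line 2 is a nonconvex problem in $2dr$ variables. Dropping the rank constraint makes it convex for each $\epsilon$, and only replaces $dr$ by $d^2$ in our bounds.

For a Lipschitz loss, we instead whiten the features by a capped version of the optimal design of Kiefer and Wolfowitz (1960).

> **Algorithm 2.**
> 1. Compute $X,Y$ by Step 1 with $\epsilon=1$ and $\delta=\kappa\sqrt{\nu\tau}$.
> 2. Let $x_i$ be the rows of $X$ and $\Sigma=\sum_i(\hat c_i+\pi_i)x_ix_i^\top$. Maximize $\log\det\Sigma$ over probability vectors $\pi\le\hat c/\delta$.
> 3. Put $\tilde x_i=\Sigma^{-1/2}x_i$, and replace $\tilde x_i$ by $0$ if $|\tilde x_i|^2>2d$. Treat $Y$ likewise.
> 4. Return the empirical risk minimizer among the matrices $\tilde XW\tilde Y^\top$ with $\|W\|_*\le C_1R$, where $C_1$ is a large absolute constant.

For a convex loss, both programs in Algorithm 2 are convex.

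### 3.3 Main Results

Let $\mathfrak R=\inf_{\hat Z}\sup\mathbb E\|\hat Z-G\|_2^2$. The infimum is over all estimators, and the supremum is over all instances satisfying Assumptions 1–3.

**Theorem 1 (Minimax Rate).** *Fix $\kappa>1$ and let $\alpha=\alpha(\kappa)$. There are $c_\kappa,C_\kappa>0$ with the following property. Suppose that $M\ge\nu$ and*
$$C_\kappa\log\frac{2M}{\nu}\le d\le\frac{\min(m,n)}2,\qquad \frac{dr^2}{R^2}\le N\le\nu\Big(\frac M\nu\Big)^{\alpha}.$$
*Then*
$$c_\kappa\left[\frac{dr}N+\Big(\frac\nu M\Big)^{\alpha}\right]\le\mathfrak R\le C_\kappa L^6\left[\frac{dr}N+\Big(\frac{R^2\nu}M\Big)^{\alpha}\right].$$

For bounded $R$, and in particular for bounded $r$, the two sides agree up to logarithms. Labels alone give error $\widetilde O(\nu r/N)$. For bounded $r$, the upper limit on $N$ is therefore the point at which supervised learning catches up.

To state the upper bound in its general form, let $\Lambda_s(P)\ge1$ be the least constant such that every $u\in\operatorname{ran}T$ can be written as
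$$u=Th\quad\text{with}\quad\|h\|_s\le\Lambda_s(P)\|u\|_s,$$
and likewise for $T^*$. Assumption 2 says that $\Lambda_2(P)\le\kappa$.

**Theorem 2 (Adaptive Upper Bound).** *Under Assumptions 1 and 3, the output of Algorithm 1 satisfies, for every $s\ge2$,*
$$\mathbb E\|\hat Z-G\|_2^2\lesssim\frac{(dr+\log L)\log(eN)}N+\Big(\frac{s\,\Lambda_s(P)^2R^2\nu L}M\Big)^{\frac s{s+2}}.$$

**Theorem 3 (Sharp Inversion in $L^s$).** *Let $2\le s<\infty$. If $\theta_s<1/\kappa$, then every $P$ satisfying Assumption 2, of any size and rank, has*
$$\Lambda_s(P)\le\frac{s}{1/\kappa-\theta_s}.$$
*If $\theta_s\ge1/\kappa$, then $\Lambda_s(P)$ is unbounded over such $P$.*

Together these give a bound with no restriction on $d$, $M$ or $N$.

**Corollary 1.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat Z-G\|_2^2\lesssim\frac{(dr+\log L)\log(eN)}N+C_\kappa\Big(\frac{L^6R^2\nu}M\Big)^{\alpha(\kappa)}.$$

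The exponent has a simple interpretation. A user's factor $u(i)=(Th)(i)$ is the mean of $h$ over her clicks. If $h$ is only controlled in $L^s$, it can have size $\epsilon^{-1/s}$ on the clicks of a group of users of total mass $\epsilon$. Each of these users then needs $\epsilon^{-2/s}$ clicks, and may receive only $M\epsilon/m$. The two quantities meet at $\epsilon=(m/M)^{s/(s+2)}$.

For Lipschitz losses, the usual exponent is attainable at every $\kappa$.

**Theorem 4 (Lipschitz Losses).** *Let the loss be $\ell$-Lipschitz in the prediction, with finite population risk $\mathrm l(\cdot)$. Suppose that Assumptions 1 and 2 hold, $\kappa^2\nu\tau\le1$ and $N\ge d\log(2d)$. The output of Algorithm 2 satisfies*
$$\mathbb E\,\mathrm l(\hat Z)-\mathrm l(G)\lesssim\ell R\left[\sqrt{\frac{d\log(2d)}N}+\kappa\sqrt{\frac{\nu L}M}\right].$$

If either sample size condition fails, the zero matrix satisfies this bound. Taking $R=\sqrt r$ gives the rate stated in the abstract.

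**Remarks on the value of $d$ in Theorem 1.** The logarithmic condition on $d$ is mild: for $\kappa=3$, our construction needs only $d\ge2+\frac17\log(M/\nu)$. Some such condition is necessary. Write $\prod_\lambda(1-x/\lambda)=1-xg(x)$, where $\lambda$ runs over the nonzero eigenvalues of $TT^*$. Then $u=TT^*g(TT^*)u$ on $\operatorname{ran}T$. Since $T$ and $T^*$ are contractions in $L^s$, this gives $\Lambda_s\le(1+\kappa^2)^d$ for all $s$. Theorem 2 then yields exponent $1$, at a price exponential in $d$.

## 4 Conclusion

We determined the minimax rate of semi-supervised matrix completion with shared subspaces under arbitrary marginals. The labeled term is parametric. The exponent of the unlabeled term is an explicit function of the condition number, with a transition at $\sqrt2$. We have not optimized the logarithms or the constants $C_\kappa$, and we do not claim that the dependence on a growing $R$ is optimal. It would also be interesting to find the exponent when $P$ is only approximately of low rank.

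# Appendix

## Table of Notations

| Notation | Meaning |
|---|---|
| $\lvert x\rvert$ | Euclidean norm |
| $\lVert A\rVert,\ \lVert A\rVert_{\rm Fr},\ \lVert A\rVert_*$ | spectral, Frobenius and nuclear norms |
| $x^{\langle\gamma\rangle}$ | $\operatorname{sign}(x)\lvert x\rvert^\gamma$ |
| $P[f],\ \hat P[f]$ | mean of $f(i,j)$ under $P$ and $\hat P$ |
| $w,a,b$ | weights of Step 1 computed from $P$ instead of $\hat P$ |
| $\lesssim,\ \asymp$ | inequality and equivalence up to absolute constants |
| $c_\kappa,\ C_\kappa$ | positive constants depending only on $\kappa$ |

Facts 1–4 are stated in Appendix E.

## A Inverting the Conditional Expectation Operator

In this section we prove Theorem 3. We begin with the properties of $\theta_s$.

**Lemma 1.** *The function $\theta_s$ is continuous and strictly increasing, with $\theta_2=0$ and limit $1/\sqrt2$. Moreover:*

1. *$1/\sqrt2-\theta_s\ge1/(6s)$.*
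2. *If $\kappa>\sqrt2$ and $s_0:=(2+s_\kappa)/2\le s\le s_\kappa$, then $1/\kappa-\theta_s\ge c_\kappa(s_\kappa-s)$.*

*Proof.* We have
$$0\le F(t,s)\le\sqrt{t/(1+t)}\,(1-t^{s/2-1}).$$
So $F$ extends continuously to $t=0$ and vanishes at $t=0$ and $t=1$. For $0<t<1$ we have $\partial_sF>0$, and $F\to\sqrt{t/(1+t)}$ as $s\to\infty$. This proves the first sentence.

If $t\le1-1/s$, then $F^2\le t/(1+t)\le\frac12-\frac1{4s}$. If $t\ge1-1/s$, then $t^{s/2-1}\ge t^{s/2}\ge\frac12$, so $F^2\le\frac18$. Thus $\theta_s^2\le\frac12-\frac1{4s}$, which gives item 1.

For $s\in[s_0,s_\kappa]$, a maximizer $t_s$ lies in the compact set $\{t:F(t,s_\kappa)\ge\theta_{s_0}\}\subset(0,1)$. On the product of this set with $[s_0,s_\kappa]$ we have $\partial_sF\ge c_\kappa$. Hence $1/\kappa-\theta_s\ge F(t_s,s_\kappa)-F(t_s,s)\ge c_\kappa(s_\kappa-s)$. ∎

**Lemma 2.** *If $V$ is a finitely supported real random variable with mean zero, then*
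$$|\mathbb EV^{\langle s/2\rangle}|\le\theta_s(\mathbb E|V|^s)^{1/2}.$$

*Proof.* The centered laws on a fixed finite set form a polytope whose vertices have at most two atoms. By the triangle inequality and the concavity of the square root, it suffices to treat a vertex. After scaling, a nonzero such $V$ equals $1$ with probability $t/(1+t)$ and $-t$ otherwise, for some $t\in(0,1]$. Then $\mathbb EV^{\langle s/2\rangle}/(\mathbb E|V|^s)^{1/2}=F(t,s)$. ∎

**Proof of the upper bound in Theorem 3.** Take $f\in(\ker T)^\perp$ with $\|f\|_2=1$. Let $h_f=f^{\langle2/s\rangle}$, so that $\|h_f\|_s=1$, and put $x=\|Th_f\|_s$. We first bound $x$ from below.

For $(i,j)\sim P$, let $V_\lambda=h_f(j)-\lambda(Th_f)(i)$. Then $\|V_\lambda\|_s\le1+\lambda x$ and $V_0^{\langle s/2\rangle}=f(j)$. Differentiating in $\lambda$ and applying Hölder's inequality gives
$$\|V_1^{\langle s/2\rangle}-V_0^{\langle s/2\rangle}\|_2\le\int_0^1\frac s2(1+\lambda x)^{s/2-1}x\,d\lambda=(1+x)^{s/2}-1.$$
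Since $\mathbb E[V_1\mid i]=0$, Lemma 2 applied conditionally on $i$ gives
$$\big\|\mathbb E[V_1^{\langle s/2\rangle}\mid i]\big\|_2\le\theta_s(1+x)^{s/2}.$$
Now $Tf=\mathbb E[V_0^{\langle s/2\rangle}\mid i]$, so the two bounds yield
$$1/\kappa\le\|Tf\|_2\le(1+\theta_s)(1+x)^{s/2}-1.$$
Using $1+x\le e^x$ and then $\log y\ge1-1/y$, we obtain
$$\|Th_f\|_s\ge\frac2s\log\frac{1+1/\kappa}{1+\theta_s}\ge\frac{1/\kappa-\theta_s}s>0.\tag{A.1}$$

It remains to show that the functions $Th_f$ reach every direction of $\operatorname{ran}T$. Let $k=\operatorname{rank}T$ and $0\ne u\in\operatorname{ran}T$. Reducing $Th_f$ modulo $u$ defines a continuous odd map from the unit sphere of $(\ker T)^\perp\cong\mathbb R^k$ to $\operatorname{ran}T/\mathbb Ru\cong\mathbb R^{k-1}$. By the Borsuk–Ulam theorem, this map has a zero. Thus $Th_f=cu$ for some $f$ and $c$.

By (A.1), $c\neq0$, and $h=h_f/c$ satisfies $Th=u$ and $\|h\|_s\le s\|u\|_s/(1/\kappa-\theta_s)$. The same argument applies to $T^*$. ∎

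The following distribution realizes the extremal case of Lemma 2 in every row but one.

**Lemma 3.** *Let $\kappa>\sqrt2$, let $t\in(0,1)$ maximize $F(\cdot,s_\kappa)$, and put $\rho=t^{s_\kappa}$, $\beta=t/(1+t)$ and $\bar\beta=1-\beta$. For $k\ge1$, define $P$ on $\{0,\dots,k\}^2$ by its nonzero entries*
$$P_{ll}=\beta\rho^l/S\quad(0\le l\le k),\qquad P_{l,l-1}=\bar\beta\rho^l/S\quad(1\le l\le k),$$
*where $S\in[\beta,1/(1-\rho)]$ is the normalizing constant. Then $\|Tf\|_2\ge\|f\|_2/\kappa$ for all $f$. Moreover, $h(l)=(-1/t)^l$ satisfies $Th=(1,0,\dots,0)$.*

*Proof.* Let $g_l=\rho^{l/2}f(l)$ and $g_{-1}=0$. Since $Sq_l\le(\beta+\bar\beta\rho)\rho^l$, we have $S\|f\|_2^2\le(\beta+\bar\beta\rho)|g|^2$. Row $0$ contributes $\beta g_0^2\ge\beta^2g_0^2$ to $S\|Tf\|_2^2$. By the triangle inequality,
$$S\|Tf\|_2^2\ge\sum_{l=0}^k(\beta g_l+\bar\beta\sqrt\rho\,g_{l-1})^2\ge(\beta-\bar\beta\sqrt\rho)^2|g|^2.$$
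The ratio $(\beta-\bar\beta\sqrt\rho)/\sqrt{\beta+\bar\beta\rho}$ equals $F(t,s_\kappa)=1/\kappa$. The last claim follows from $\beta/t=\bar\beta$. ∎

**Proof of the converse in Theorem 3.** The condition $\theta_s\ge1/\kappa$ means that $\kappa>\sqrt2$ and $s\ge s_\kappa$. In Lemma 3, $T$ is injective and $\|Th\|_s\le1$. Since $q_l\ge\beta\rho^l/S$,
$$\|h\|_s\ge\|h\|_{s_\kappa}\ge(\beta(k+1)/S)^{1/s_\kappa},$$
which tends to infinity with $k$. ∎

## B Bounding the Error from the Unlabeled Samples

Fix $\nu\tau\le\delta\le\epsilon\le1$. Directly from the definitions,
$$w_i\ge1/\nu,\qquad\sum_iw_i\le1,\qquad b_j\ge\tau/\epsilon,\qquad\sum_jb_j\le1,\tag{B.1}$$
and the same bounds hold for $\hat w$ and $\hat b$.

### B.1 Concentration of the Reweighted Matrix

**Lemma 4.** *With probability at least $1-1/(2M)$, for all $i$ and $j$,*
$$|\hat p_i-p_i|\le\tfrac12\sqrt{\tau(p_i+\tau)},\qquad\hat a_i\asymp a_i,\qquad\hat b_j\asymp b_j,$$
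*and $\|D_{\hat a}^{-1/2}(\hat P-P)D_{\hat b}^{-1/2}\|\lesssim\sqrt{\nu\tau}$.*

*Proof.* Consider the row indicators, the column indicators and the functions
$$f_i(i',j')=1_{i'=i}\frac\tau{q_{j'}+\tau},\qquad g_j(i',j')=1_{j'=j}\frac\epsilon{\nu p_{i'}+\epsilon}.$$
These $2\nu$ functions take values in $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1-1/(4M)$ each of them satisfies
$$|\hat P[f]-P[f]|\le\tfrac12\sqrt{\tau(P[f]+\tau)}.$$
In particular, $\hat P[f]+\tau$ is within a factor $2$ of $P[f]+\tau$. It follows that
$$\nu\tau\hat w_i\asymp\tau+\hat P[f_i]\asymp\tau+P[f_i]=\nu\tau w_i.$$
Since $\epsilon w_i$ and $\epsilon\hat w_i$ are at least $\tau$, we get $\hat a_i\asymp a_i$. Since $\epsilon/\nu\ge\tau$, we also get
$$\epsilon\hat b_j\asymp\hat P[g_j]+\tau+\min\{\epsilon/\nu,q_j+\tau\}\asymp\epsilon b_j.$$

It therefore suffices to prove the spectral bound with the deterministic weights. For $(i,j)\sim P$, let $\Xi$ be the matrix whose only nonzero entry is $(a_ib_j)^{-1/2}$, at position $(i,j)$. By (B.1), $\|\Xi\|\le\sqrt{\nu/\tau}$. The weights were chosen so that
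$$\sum_j\frac{P_{ij}}{b_j}\le\sum_jP_{ij}\Big(\nu+\frac\epsilon{q_j+\tau}\Big)\le\nu a_i,\qquad\sum_i\frac{P_{ij}}{a_i}\le\sum_i\frac{\nu P_{ij}}{\nu p_i+\epsilon}\le\nu b_j.$$
Hence the diagonal matrices $\mathbb E\Xi\Xi^\top$ and $\mathbb E\Xi^\top\Xi$ have norm at most $\nu$. By Fact 1, with probability at least $1-1/(4M)$, the deviation is at most a constant times $\sqrt{\nu\tau}+\tau\sqrt{\nu/\tau}=2\sqrt{\nu\tau}$. ∎

### B.2 Approximating the Latent Factors

**Lemma 5.** *On the event of Lemma 4, for all $h\in\mathbb R^n$ and $s\ge2$,*
$$|(I-UU^\top)D_{\hat a}^{-1/2}Ph|^2\lesssim\nu\tau\,\epsilon^{-2/s}\|h\|_s^2.$$

*Proof.* Let $H=D_{\hat a}^{-1/2}PD_{\hat b}^{-1/2}$, and define $\hat H$ likewise from $\hat P$. Since $\operatorname{rank}H\le d$,
$$\|(I-UU^\top)H\|\le\sigma_{d+1}(\hat H)+\|\hat H-H\|\le2\|\hat H-H\|\lesssim\sqrt{\nu\tau}.\tag{B.2}$$
Let $\mathcal L=\{j:q_j<\tau\}$. By linearity, we may treat the parts of $h$ outside and inside $\mathcal L$ separately.

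Suppose that $h$ vanishes on $\mathcal L$. Outside $\mathcal L$ we have $b_j\le3q_j/\epsilon$. Hölder's inequality and (B.1) give
$$\sum_jb_jh_j^2\le\Big(\sum_jb_j|h_j|^s\Big)^{2/s}\le(3/\epsilon)^{2/s}\|h\|_s^2.$$
The claim follows by applying (B.2) to the vector $D_{\hat b}^{1/2}h$.

Now suppose that $h$ is supported on $\mathcal L$. We have $\sum_{j\in\mathcal L}P_{ij}\le2\nu\tau w_i\le2\nu\tau a_i/\epsilon$ and $q(\mathcal L)\le\nu\tau\le\epsilon$. The Cauchy–Schwarz and Hölder inequalities give
$$\sum_i\frac{(Ph)_i^2}{a_i}\le\frac{2\nu\tau}\epsilon\sum_{j\in\mathcal L}q_jh_j^2\le\frac{2\nu\tau}\epsilon\,\epsilon^{1-2/s}\|h\|_s^2.$$
This suffices because $\hat a\asymp a$ and $I-UU^\top$ is a contraction. ∎

**Proposition 1.** *Let $\Delta=s\Lambda_s^2\nu\tau\epsilon^{-2/s}$. On the event of Lemma 4, there is $A\in\mathbb R^{d\times r}$ such that the rows of $XA$ are $\lambda_iu_i-e_i$, where $\lambda_i=p_i/\hat c_i\le2$ and*
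$$\sum_i\frac{\hat c_i^2}{\hat a_i}|e_i|^2\lesssim R\Delta,\qquad\|1-\lambda\|_2^2\lesssim\delta,\qquad\|1-\lambda\|_1\lesssim\delta+\sqrt{\nu\tau}.$$

*Proof.* Let $\mathbf u$ be the matrix with rows $u_i$. Put
$$A=U^\top D_{\hat a}^{-1/2}D_p\mathbf u,\qquad z=(I-UU^\top)D_{\hat a}^{-1/2}D_p\mathbf u.$$
The rows of $XA$ have the stated form with $e_i=\sqrt{\hat a_i}\,z_i/\hat c_i$. So the first sum equals $\|z\|_{\rm Fr}^2$.

Let $\gamma\in\mathbb R^r$ be standard Gaussian. Since $\mathbf u\gamma\in\operatorname{ran}T$, we have $D_p\mathbf u\gamma=Ph$ for some $h$ with $\|h\|_s\le\Lambda_s\|\mathbf u\gamma\|_s$. By Lemma 5, Jensen's inequality and the bound $(\mathbb E|\gamma_1|^s)^{2/s}\le s$,
$$\|z\|_{\rm Fr}^2=\mathbb E|z\gamma|^2\lesssim\nu\tau\epsilon^{-2/s}\Lambda_s^2\big(\mathbb E\|\mathbf u\gamma\|_s^s\big)^{2/s}\le R\Delta.$$

Next, $\hat c_i\ge\hat p_i+\tau\ge(p_i+\tau)/2$, so $\lambda_i\le2$. Write $1-\lambda_i=\zeta_i+\zeta_i'$, where $\zeta_i=(\hat p_i-p_i)/\hat c_i$ and $\zeta_i'=\delta\hat w_i/\hat c_i\in[0,1]$. Lemma 4 gives $\sum_ip_i\zeta_i^2\le m\tau$, and (B.1) gives $\sum_ip_i\zeta_i'\le2\delta$. Both bounds on $1-\lambda$ follow. ∎

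Let $\mathcal E$ be the event that Lemma 4 holds for both $P$ and $P^\top$, so that $\mathbb P(\mathcal E)\ge1-1/M$. Let $A',\lambda',e'$ be the objects of Proposition 1 for the columns. On $\mathcal E$, the matrix $Z^*=XAA'^\top Y^\top$ decomposes as $Z^*=G+E+E'$, where
$$E_{ij}=(\lambda_i\lambda_j'-1)G_{ij}-\lambda_j'\langle e_i,v_j\rangle-\lambda_i\langle u_i,e_j'\rangle,\qquad E'_{ij}=\langle e_i,e_j'\rangle.$$
In particular,
$$|E_{ij}|\le2|1-\lambda_i|+|1-\lambda_j'|+2\sqrt R\,(|e_i|+|e_j'|),\qquad|E'_{ij}|\le|e_i|^2+|e_j'|^2.\tag{B.3}$$
Each term on the right depends on only one index. This is why no bound on the entries of $P$ is needed.

## C Proof of the Upper Bounds

**Proof of Theorem 2.** Let $\epsilon_0=(s\Lambda_s^2R^2\nu\tau)^{s/(s+2)}$. The error is always at most $4$, so we may assume that $\epsilon_0\le1$. Then $\epsilon_0\ge\nu\tau$, and the grid contains some $\epsilon\in[\epsilon_0,2\epsilon_0]$. Fix this $\epsilon$, take $\delta=\epsilon$, and note that $R^2\Delta\le\epsilon_0$.

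The complement of $\mathcal E$ contributes at most $4/M\lesssim\epsilon_0$. Condition on an unlabeled sample in $\mathcal E$. Since $\hat c=\hat a\ge p/2$, Proposition 1 gives $\sum_ip_i|e_i|^2\lesssim R\Delta$, and similarly for $e'$. By (B.3),
$$\|E\|_2^2+\|E'\|_1\lesssim\epsilon+R^2\Delta\lesssim\epsilon_0.$$
The function $\phi$ is $4$-Lipschitz and satisfies $\phi(x)\le x^2$. Hence, by Assumption 3,
$$\mathbb E\,\phi(Z^*_{ij}-\widetilde G)-\mathbb E(G_{ij}-\widetilde G)^2\le\|E\|_2^2+4\|E'\|_1\lesssim\epsilon_0.$$

Let $\hat{\mathrm l}$ be the empirical square loss. For $|y|\le1$ we have $(\operatorname{clip}(x)-y)^2\le\phi(x-y)$. So $\hat{\mathrm l}(\hat Z)$ is at most the empirical Huber loss of $Z^*$ plus $1/N$. Therefore
$$\mathbb E[\hat{\mathrm l}(\hat Z)-\hat{\mathrm l}(G)]\lesssim\epsilon_0+1/N.$$

For each of the $O(L)$ grid values, the unclipped predictions are quadratic polynomials in $2dr$ parameters. If the union of these classes pseudo-shatters $D\ge2dr$ points, Fact 3 gives $2^D\lesssim L\,(CD/dr)^{2dr}$. Thus $D\lesssim dr+\log L$. Clipping does not increase the pseudo-dimension, and Fact 2 completes the proof. ∎

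**Proof of Corollary 1.** We apply Theorem 3 and Lemma 1, recalling that $L\ge2$.

- If $\kappa\le\sqrt2$, take $s=L$. Then $\Lambda_s\le6L^2$.
- If $\kappa>\sqrt2$, take $s=s_\kappa-\min(1,s_\kappa-2)/L$. Then $\Lambda_s\le C_\kappa L$.

In both cases $0\le\alpha-s/(s+2)\le2/L$. The base of the power in Theorem 2 is at most $Q=C_\kappa L^6R^2\nu/M$, and $Q\ge1/M$. If $Q\le1$, then $Q^{s/(s+2)}\le M^{2/L}Q^\alpha\le e^2Q^\alpha$. If $Q>1$, the claim is trivial. ∎

**Proof of Theorem 4.** Apply Proposition 1 with $s=2$ and $\epsilon=1$, so that $\Delta\le2\delta^2$. Condition on an unlabeled sample in $\mathcal E$.

*Approximation.* We have $\sum_i\hat a_i\le2$ and $\hat c\ge\delta\hat a$. Using Cauchy–Schwarz for the first bound,
$$\sum_i\hat c_i|e_i|\lesssim\sqrt R\,\delta,\qquad\sum_i\hat c_i|e_i|^2\lesssim R\delta.$$
Since $p\le2\hat c$, (B.3) gives $\|Z^*-G\|_1\lesssim R\delta$.

*Feasibility.* In the whitened coordinates, $A$ becomes $\Sigma^{1/2}A$, and
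$$\|\Sigma^{1/2}A\|_{\rm Fr}^2=\sum_i(\hat c_i+\pi_i)|\lambda_iu_i-e_i|^2\le24R+\frac4\delta\sum_i\hat c_i|e_i|^2\lesssim R.$$
The same holds for $A'$. So the core matrix of $Z^*$ has nuclear norm at most $C_1R$.

*Truncation.* Before truncation, the optimality of $\pi$ gives
$$\sum_i\pi_i'|\tilde x_i|^2\le\sum_i\pi_i|\tilde x_i|^2\le d$$
for every feasible $\pi'$. The set $\{i:|\tilde x_i|^2>2d\}$ therefore supports no feasible $\pi'$. Its $\hat c$-mass is thus less than $\delta$, and its $p$-mass is less than $2\delta$. The same holds for the columns. Since $|G_{ij}|\le1$, truncation adds at most $4\delta$ to $\|Z^*-G\|_1$.

*Estimation.* After truncation, $|\tilde x_i|^2,|\tilde y_j|^2\le2d$, and both second moment matrices are at most $2I$. Apply Fact 1 to $\pm\tilde x_i\tilde y_j^\top$, with a uniform random sign, $B=2d$ and $v=4d$. It shows that the class has Rademacher complexity $O(R\sqrt{d\log(2d)/N})$. By symmetrization and contraction, the expected excess risk within the class is at most a constant times $\ell$ times this quantity.

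Finally, $|\hat Z_{ij}|\le2dC_1R$ always holds. The complement of $\mathcal E$ therefore contributes $O(\ell Rd/M)=O(\ell R\delta)$. ∎

**Remark 1 (The unnormalized formulation).** Suppose instead that the factors of $G$ lie in the column and row spaces of $P$. Suppose also, as Ledent, Soo and Hieu do, that $p_i\le\kappa_1/m$, $q_j\le\kappa_1/n$ and $P$ has condition number $\kappa_*$. Use the top $d$ singular vectors of $\hat P$ as features.

For $\nu\tau\le1$, Fact 1 gives $mn\|\hat P-P\|^2\lesssim\kappa_1\nu\tau$. The nonzero singular values of $P$ are at least $1/(\kappa_*\sqrt{mn})$. As in (B.2), the residual $e=(I-UU^\top)\mathbf u$ then satisfies $\sum_ip_i|e_i|^2\lesssim\kappa_1^2\kappa_*^2R\nu\tau$. The proof of Theorem 2, with $\lambda=\lambda'=1$, gives squared error $\widetilde O(dr/N+\kappa_1^2\kappa_*^2R^2\nu/M)$. So fast rates also hold in that formulation, without incoherence or a bound on $\max P_{ij}$.

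## D Proof of the Minimax Theorem

The upper bound in Theorem 1 follows from Corollary 1, since $N\le M$. We prove the two terms of the lower bound separately. By symmetry, assume that $m\ge n$, so that $m\ge\nu/2$. All labels take the values $\pm1$.

To *split* a row or column is to replace it by copies which share its mass equally. This preserves the rank and the nonzero singular values of $T$, and functions in its range become constant across copies.

### D.1 The Unlabeled Term for $\kappa>\sqrt2$

Let $\epsilon_*=(\nu/M)^\alpha$. In Lemma 3, take the least $k\ge1$ with $\rho^k\le\epsilon_*$. Then $\rho^k\ge\rho\epsilon_*$ and
$$k+1\le2+\frac{\alpha\log(M/\nu)}{\log(1/\rho)}\le d.$$
Split row $k$ into $J=\lfloor(m-k)/2\rfloor\ge m/4$ pairs of rows. Each pair has mass $\rho^k/(SJ)$.

Let $\eta=\beta t^k/2$ and $\omega\in\{\pm1\}^J$. In the $o$th pair, change the conditional probabilities of the columns $(k,k-1)$ to
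$$(\beta+\omega_o\eta,\ \bar\beta-\omega_o\eta)\quad\text{in the first row},\qquad(\beta-\omega_o\eta,\ \bar\beta+\omega_o\eta)\quad\text{in the second}.$$
Call the result $P_\omega$, and set $G_\omega(i,j)=(T_\omega h)(i)$, with $h$ as in Lemma 3.

*The assumptions hold.* The perturbations cancel within each pair, so $q$ is unchanged. By convexity, $\|T_\omega f\|_2\ge\|Tf\|_2\ge\|f\|_2/\kappa$ for all $f$. Also $\operatorname{rank}P_\omega\le k+1\le d$. On the $o$th pair, $G_\omega$ equals $\omega_o$ times a fixed function of absolute value
$$\eta|h(k)-h(k-1)|=\eta t^{-k}(1+t)=t/2.$$
Elsewhere it equals $0$ or $1$ and does not depend on $\omega$. Constants lie in $\operatorname{ran}T_\omega^*$, so Assumption 1 holds even with $r=R=1$. We reach size $m\times n$ by splitting row $0$ and column $0$.

*The instances are hard to distinguish.* Flip one sign $\omega_o$. Given a row of that pair, the Kullback–Leibler divergence between the column laws is at most $4\eta^2/(\beta/2)^2=4t^{2k}$. The divergence between the label laws is at most $2$. The divergence between the two data sets is thus at most
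$$\frac{C_\kappa}m\big(M\rho^kt^{2k}+N\rho^k\big).$$
Now $\rho^kt^{2k}=(\rho^k)^{1/\alpha}\le\nu/M$ and $N\rho^k\le N\epsilon_*\le\nu$. So the divergence is bounded by a constant depending only on $\kappa$.

Each entry of $P_\omega$ is at least half its unperturbed value. Fact 4 therefore applies with $\varrho=t^2\rho^k/(8SJ)$, and gives $\mathfrak R\ge c_\kappa\epsilon_*$.

### D.2 The Unlabeled Term for $1<\kappa\le\sqrt2$

Let $\sigma=1/\kappa$. Use two columns and two row types, with conditional laws $(\frac{1\pm\sigma}2,\frac{1\mp\sigma}2)$ and constant ratings $\pm\frac12$. Give total mass $\mu=\nu/(4M)$, evenly, to $J=\lfloor(m-2)/2\rfloor\ge m/5$ pairs of rows. Each pair contains one row of each type, in an order chosen by $\omega_o$. Two further rows, one of each type, share the remaining mass equally. Split these two rows and the columns to reach size $m\times n$.

The nonzero singular values are $1$ and $\sigma$, and Assumption 1 holds. Since $N\le M$, flipping one sign gives divergence at most $C_\kappa(M+N)\mu/J\le5C_\kappa$. Fact 4 applies with $\varrho=(1-\sigma)\mu/(4J)$ and gives $\mathfrak R\ge c_\kappa\nu/M$.

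### D.3 The Labeled Term

Again let $\sigma=1/\kappa$. On $[d]^2$, take
$$P_{ij}=\sigma1_{i=j}/d+(1-\sigma)/d^2.$$
Then $T$ is invertible, with singular values $1$ and $\sigma$. Partition the columns into $r$ classes of size at least $d/(2r)$. A *cell* is the intersection of a row with a class. Each of the $dr$ cells has mass at least $(1-\sigma)/(2dr)$, and at least half of them have mass at most $2/(dr)$.

Let $G=\pm\eta$ on each of the latter cells and $G=0$ elsewhere, where $\eta^2=dr/(4N)\le R^2/(4r)\le\frac14$. Assumption 1 holds with $v_j$ equal to $\sqrt R$ times the basis vector of the class of $j$, because then $|u_i|^2\le r\eta^2/R\le R$. Split rows and columns to reach size $m\times n$.

Flipping one sign gives divergence at most $N\cdot\frac2{dr}\cdot\frac{4\eta^2}{1-\eta^2}\le3$. Fact 4, with $\varrho=(1-\sigma)\eta^2/(2dr)$, gives $\mathfrak R\gtrsim(1-\sigma)dr/N$. This completes the proof of Theorem 1. ∎

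## E Classic Results Required for the Proofs

**Fact 1 (Matrix Bernstein inequality; Tropp 2015, Chapter 6).** Let $\bar\Xi$ be the average of $K$ independent copies of a random $d_1\times d_2$ matrix $\Xi$. Suppose that $\|\Xi\|\le B$ and $\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\le v$. With probability at least $1-\delta_0$,
$$\|\bar\Xi-\mathbb E\Xi\|\lesssim\sqrt{vx/K}+Bx/K,\qquad x=\log((d_1+d_2)/\delta_0).$$
The same bound holds in expectation with $x=\log(d_1+d_2)$.

**Fact 2 (Györfi et al. 2002, Theorems 9.4 and 11.4, integrated).** Under Assumption 3, let $\mathcal F$ be a class of $[-1,1]$-valued predictors of pseudo-dimension at most $D$, where $D\ge1$. If $\hat{\mathrm l}$ is the empirical square loss on $N$ samples, then
$$\mathbb E\sup_{Z\in\mathcal F}\Big(\|Z-G\|_2^2-2[\hat{\mathrm l}(Z)-\hat{\mathrm l}(G)]\Big)\lesssim\frac{D\log(eN)}N.$$

**Fact 3 (Warren's bound; Anthony and Bartlett 1999, Chapter 8).** Any $D$ polynomials of degree at most $2$ in $k\le D$ real variables realize at most $(CD/k)^k$ sign patterns, for an absolute constant $C$.

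**Fact 4 (Assouad's lemma; Tsybakov 2009, Theorem 2.12).** Consider instances $(P_\omega,G_\omega)$ indexed by $\omega\in\{\pm1\}^J$, disjoint sets of entries $I_1,\dots,I_J$ and a fixed matrix $g$. Suppose that $G_\omega=\omega_og$ on $I_o$, and that
$$\sum_{(i,j)\in I_o}g_{ij}^2\min_\omega P_\omega(i,j)\ge\varrho\quad\text{for all }o.$$
Suppose also that the laws of the data have Kullback–Leibler divergence at most $K_0$ whenever two indices differ in one sign. Then every estimator has worst-case expected squared error at least $J\varrho e^{-K_0}/4$.

This form follows from the usual Hamming version by decoding each $\omega_o$ as the nearer of $\pm g$ on $I_o$, in the norm weighted by $\min_\omega P_\omega$.
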